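# A martingale-free convergence proof for the descent stochastic line search method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin, Ovcin and Stojkovska proved almost sure convergence of a method for noisy minimization that starts with a line search and ends with stochastic approximation (SA) steps. Their hypotheses include a Lipschitz gradient, bounded noise, a large enough switching threshold, and conditions on the length, angle and mean of the search directions. We give a short, self-contained proof of their theorem, with the same constants and no additional assumption. The SA phase is settled by one inequality used twice, first in expectation and then along each sample path. Neither the Robbins–Siegmund theorem nor any convergence theorem or maximal inequality for martingales is needed. The hypothesis that the noise has mean zero is not used.

**Key words.** stochastic approximation, noisy function, descent direction, line search, almost sure convergence, elementary proof

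**AMS subject classification.** 90C15, 62L20, 65K05

## 1 Introduction

This paper concerns the convergence theory of a two-phase method for the problem

$$\min_{x\in\mathbb{R}^n} f(x). \tag{1}$$

Here $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable, need not be convex, and has a unique minimizer $x^*$. We write $g=\nabla f$, so that $g(x^*)=0$. At iteration $k$ the method sees $f$ and $g$ only through

$$F_k(x)=f(x)+\xi_k(x),\qquad G_k(x)=g(x)+\varepsilon_k(x), \tag{2}$$

where the errors $\xi_k(x)$ and $\varepsilon_k(x)$ are random.

Stochastic approximation (SA), due to Robbins and Monro [10], copes with such errors by taking small, predetermined steps. Krejić, Lužanin and Stojkovska [5] preceded it by a line search along the negative noisy gradient. Krejić, Lužanin, Ovcin and Stojkovska [4] allowed general descent directions and called the result the Descent Stochastic Line Search (DSLS) method. Their main theorem, [4, Theorem 4.5], says that its iterates converge to $x^*$ almost surely (a.s.) under assumptions A2–A9 below, provided that the switching threshold is large enough. Descent directions were later combined with adaptive step sizes in [7].

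The probabilistic core of the proof in [4] is quoted from Robbins and Siegmund [11], whose theorem rests on Doob's supermartingale convergence theorem. Other general approaches to almost sure convergence also use martingale theory. Orabona [9], who simplified a proof of Bertsekas and Tsitsiklis [2], and Li and Milzarek [6] combine martingale convergence with a pathwise argument. Neri, Pischke and Powell [8] use Ville's maximal inequality in place of Doob's theorem. The closest deterministic tool is a lemma of Alber, Iusem and Solodov [1]: for nonnegative sequences, $\sum\gamma_k=\infty$, $\sum\gamma_kr_k<\infty$ and $|r_{k+1}-r_k|=O(\gamma_k)$ imply $r_k\to0$. It does not apply directly to DSLS, because the directions are not known in advance to be bounded.

We prove the theorem of [4] without any of these results. Let $\gamma_k$ be the SA step size and $r_k=\|x_k-x^*\|$. Under the drift assumption A4 of [4], the first-order term in $r_{k+1}^2-r_k^2$ has conditional mean at most $-2c_2\gamma_kr_k$. Taking expectations therefore gives $\sum\gamma_kr_k<\infty$. But the *absolute value* of the same term, relative to $1+r_k^2$, is also $O(\gamma_kr_k)$. The fluctuations are thus absolutely summable, and there is no cancellation for a martingale theorem to detect.

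This observation is our main contribution, and the devices around it are standard. Dividing by a convergent product goes back to Gladyshev [3] and to [11]. Proving summability in expectation and then arguing along paths is the pattern of [6, 9]. For the line search phase we follow the ideas of [4, 5], with two simplifications. We write down one acceptable step, where [4] analyzes the roots of two quadratics. We also keep the nonrandom bound on the length of this phase, which is implicit in [4], so the SA analysis never has to start at a random time.

Section 2 collects the background on SA and line search, and Section 3 states the algorithm. Section 4 treats the SA phase, then the line search phase, and ends with the main theorem. The algorithm is unchanged, so we refer to [4] for numerical experiments.

## 2 SA and line search under noise

Both phases use iterations of the form $x_{k+1}=x_k+a_kd_k$. We write $G_k=G_k(x_k)$ and $\mathcal F_k=\sigma(x_0,\dots,x_k)$.

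In SA one takes $a_k=\gamma_k$, where the gains are fixed beforehand and satisfy

$$\gamma_k>0,\qquad \sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2<\infty. \tag{3}$$

We keep the assumption labels of [4]. Its main theorem includes the following two classical conditions, for all $k$ and $x$.

**A2** The errors $\varepsilon_k(x)$ are square integrable martingale differences, so $E[\varepsilon_k(x)\mid\mathcal F_k]=0$ a.s.

**A3** For a constant $c>0$, $\ \|g(x)\|^2+E[\|\varepsilon_k(x)\|^2\mid\mathcal F_k]<c(1+\|x-x^*\|^2)$ a.s.

Our proof of the main theorem uses neither of them.

A line search instead selects $a_k$ by testing function values. To analyze it we need only the usual bound for a function whose gradient is $L$-Lipschitz,

$$f(x+h)\le f(x)+g(x)^Th+\tfrac L2\|h\|^2. \tag{4}$$

It follows by integrating $(g(x+th)-g(x))^Th\le Lt\|h\|^2$ over $0\le t\le1$.

## 3 The DSLS algorithm

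A step size $a>0$ is called *acceptable* at iteration $k$ if it passes the noisy Armijo test

$$F_k(x_k+ad_k)\le F_k(x_k)+c_1a\,G_k^Td_k. \tag{5}$$

**Algorithm DSLS** [4]

The data are $x_0\in\mathbb{R}^n$, $c_1\in(0,1)$, a threshold $C>0$, a step size floor $\underline\delta>0$, and gains satisfying (3). For $k=0,1,\dots$ do the following.

*Step 1.* Choose a direction $d_k$ with $G_k^Td_k<0$.

*Step 2.* If $\|G_j\|\ge C$ for all $j\le k$, choose an acceptable $a_k>\underline\delta$. Otherwise put $a_k=\gamma_k$.

*Step 3.* Put $x_{k+1}=x_k+a_kd_k$.

In the first case of Step 2 we call $k$ a *line search iteration*. These iterations form an initial segment of $0,1,2,\dots$

## 4 Convergence results

The remaining assumptions of [4] are as follows. All constants are positive and nonrandom, and the inequalities hold for all $k$, $x$, $y$ outside one null set.

**A4** $\ (x_k-x^*)^TE[d_k\mid\mathcal F_k]\le-c_2\|x_k-x^*\|$.

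**A5** $\ \|d_k\|\le c_3\|G_k\|$.

**A6** $\ \|g(x)-g(y)\|\le L\|x-y\|$.

**A7** $\ |\xi_k(x)|\le M$ and $\|\varepsilon_k(x)\|\le M$.

**A8** $\ G_k^Td_k\le-\delta\|G_k\|\,\|d_k\|$.

**A9** $\ \|d_k\|\ge\underline\Delta$.

We begin with the SA phase, which is the only probabilistic part of the proof.

**Theorem 4.1** *Assume A4–A7 and (3). If there is a nonrandom index $N$ such that a.s. $x_{k+1}=x_k+\gamma_kd_k$ for all $k\ge N$, then $x_k\to x^*$ a.s.*

**Proof.** Put $e_k=x_k-x^*$, $r_k=\|e_k\|$, $u_k=1+r_k^2$ and $K=c_3(L+M)$. By A5–A7 and $g(x^*)=0$ we have $\|d_k\|\le c_3(Lr_k+M)\le K\sqrt{u_k}$. Expanding $\|e_k+\gamma_kd_k\|^2$ gives, for $k\ge N$,

$$u_{k+1}\le(1+K^2\gamma_k^2)\,u_k+2\gamma_k\,e_k^Td_k. \tag{6}$$

*We first use (6) in expectation.* The weights $p_k=u_N\prod_{j=N}^{k-1}(1+K^2\gamma_j^2)$ are $\mathcal F_N$-measurable. Divide (6) by $p_{k+1}$. Every term is then a bounded random variable, because $|e_k^Td_k|\le Ku_k$ and hence $u_{k+1}\le(1+K\gamma_k)^2u_k$. Conditioning on $\mathcal F_k$ and using A4, we get

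$$E\Big[\frac{u_{k+1}}{p_{k+1}}\Big]\le E\Big[\frac{u_k}{p_k}\Big]-2c_2\,E\Big[\frac{\gamma_kr_k}{p_{k+1}}\Big].$$

Since $u_N/p_N=1$, summation yields $E\sum_{k\ge N}\gamma_kr_k/p_{k+1}\le1/(2c_2)$. By (3), the sequence $p_k$ is bounded on each path. Therefore

$$\sum_k\gamma_kr_k<\infty\quad\text{a.s.} \tag{7}$$

*We now use (6) along a path on which (7) holds.* Since $e_k^Td_k\le Kr_k\sqrt{u_k}\le Kr_ku_k$,

$$u_{k+1}\le(1+b_k)\,u_k,\qquad b_k=K^2\gamma_k^2+2K\gamma_kr_k,$$

and $\sum b_k<\infty$ by (3) and (7). For every $m\ge N$ it follows that

$$\limsup_{k\to\infty}u_k\le u_m\exp\Big(\sum_{k\ge m}b_k\Big). \tag{8}$$

As $\sum\gamma_k=\infty$, (7) forces $r_m\to0$ along a subsequence. Along it the right side of (8) tends to $1$. Hence $\limsup(1+r_k^2)\le1$, that is, $x_k\to x^*$. ∎

We turn to the line search phase, where the argument is pathwise. The constants of [4] are

$$S=2\sqrt{2ML}+1,\qquad \underline\alpha=\frac{\delta(1-c_1)S}{2Lc_3(M+S)},$$

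and its condition on the threshold is

$$C\ge\max\Big\{\frac{2M+1}{\underline\alpha\,c_1\delta\underline\Delta},\ \frac{M+S}{\delta(1-c_1)}\Big\}. \tag{9}$$

The next two theorems show that Step 2 can be carried out and that the line search ends by a known time.

**Theorem 4.2** *Assume A5–A8 and $C\ge(M+S)/(\delta(1-c_1))$. Then a.s. every line search iteration has an acceptable step size $a\ge2\underline\alpha$. In particular, Algorithm DSLS is well defined for $\underline\delta=\underline\alpha$.*

**Proof.** Drop the index $k$ and put $s=\delta(1-c_1)\|G\|-M$. Since $\|G\|\ge C$, we have $s\ge S$, and so $s/(M+s)\ge S/(M+S)$. With A5 this gives

$$s\ge2L\underline\alpha\,c_3\|G\|\ge2L\underline\alpha\|d\|. \tag{10}$$

By A7 and A8, $g(x)^Td\le G^Td+M\|d\|\le c_1G^Td-s\|d\|$. Thus (4) yields, for all $a>0$,

$$f(x+ad)-f(x)\le c_1a\,G^Td-a\|d\|\Big(s-\tfrac L2a\|d\|\Big). \tag{11}$$

Take $a=s/(L\|d\|)$, which is at least $2\underline\alpha$ by (10). The subtracted term in (11) equals $s^2/(2L)\ge S^2/(2L)>2M$. Replacing $f$ by $F_k$ changes the left side by at most $2M$, so (5) holds. ∎

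**Theorem 4.3** *Assume A5–A9 and (9), and let $\{x_k\}$ be an infinite sequence of DSLS iterates. Put*

$$\eta=\min\{1,\underline\delta/\underline\alpha\},\qquad N=\big\lfloor(f(x_0)-f(x^*))/\eta\big\rfloor.$$

*Then a.s. $a_k=\gamma_k$ for all $k\ge N$.*

**Proof.** At a line search iteration, A8, A9 and (9) give

$$c_1a_kG_k^Td_k\le-c_1a_k\delta C\underline\Delta\le-(2M+1)\,a_k/\underline\alpha.$$

If $a_k\ge\underline\alpha$, then (5) and A7 imply $f(x_{k+1})-f(x_k)\le2M-(2M+1)=-1$. If $a_k<\underline\alpha$, the subtracted term in (11) is positive by (10), so $f(x_{k+1})-f(x_k)\le-a_k/\underline\alpha$. In both cases $f$ drops by at least $\eta$.

If $k$ is a line search iteration, then so are all earlier ones. Hence $f(x^*)\le f(x_{k+1})\le f(x_0)-(k+1)\eta$, which means that $k<N$. ∎

The floor constructed in [4] satisfies $\underline\delta\ge\underline\alpha$. For such a floor the case $a_k<\underline\alpha$ never occurs, and the proof above needs neither (10) nor (11). We included that case to cover every positive floor.

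The main theorem now follows. It is [4, Theorem 4.5] with A2 and A3 removed from the hypotheses.

**Theorem 4.4** *Assume A4–A9, and let $C$ satisfy (9). Then every infinite sequence $\{x_k\}$ generated by Algorithm DSLS, with any floor $\underline\delta>0$, converges to $x^*$ a.s.*

**Proof.** The index $N$ in Theorem 4.3 is nonrandom, so Theorem 4.1 applies. ∎

**Remark 4.5** The same argument gives the auxiliary result [4, Theorem 4.2], which concerns pure SA steps ($N=0$) under A2–A5 and allows unbounded noise. In that setting A3, applied at $x_k$ as in [4], and A5 give $E[\|d_k\|^2\mid\mathcal F_k]\le K^2u_k$ with $K^2=2cc_3^2$. By induction each $u_k$ is integrable, and (6) holds after conditioning on $\mathcal F_k$. The weights $p_k$ are now nonrandom and bounded, so the first half of the proof gives $\sum\gamma_kE[r_k]<\infty$. In the second half take

$$b_k=\frac{\gamma_k^2\|d_k\|^2+2\gamma_kr_k\|d_k\|}{u_k}.$$

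Then $u_{k+1}\le(1+b_k)u_k$ and $E[b_k]\le K^2\gamma_k^2+2K\gamma_kE[r_k]$. Hence $\sum b_k<\infty$ a.s., and (8) finishes the proof as before.

**Remark 4.6** The argument depends on the right side of A4 being linear in $\|x_k-x^*\|$. A quadratic drift would give only $\sum\gamma_kr_k^2<\infty$, which does not control $\sum b_k$. We therefore make no claim about the classical Robbins–Monro theorem, whose drift condition is weaker than A4.

## References

[1] Ya. I. Alber, A. N. Iusem, M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Math. Program. 81 (1998), pp. 23–35.

[2] D. P. Bertsekas, J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000), pp. 627–642.

[3] E. G. Gladyshev, On stochastic approximation, Theory Probab. Appl. 10 (1965), pp. 275–278.

[4] N. Krejić, Z. Lužanin, Z. Ovcin, I. Stojkovska, Descent direction method with line search for unconstrained optimization in noisy environment, Optim. Methods Softw. 30 (2015), pp. 1164–1184. Numbering refers to the manuscript of December 10, 2014.

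[5] N. Krejić, Z. Lužanin, I. Stojkovska, A gradient method for unconstrained optimization in noisy environment, Appl. Numer. Math. 70 (2013), pp. 1–21.

[6] X. Li, A. Milzarek, A unified convergence theorem for stochastic optimization methods, Advances in Neural Information Processing Systems 35 (2022), arXiv:2206.03907.

[7] Z. Lužanin, I. Stojkovska, M. Kresoja, Descent direction stochastic approximation algorithm with adaptive step sizes, J. Comput. Math. 37 (2019), pp. 76–94.

[8] M. Neri, N. Pischke, T. Powell, An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation, arXiv:2504.12922, version of May 2026.

[9] F. Orabona, Almost sure convergence of SGD on smooth non-convex functions, blog post, parameterfree.com, 2020.

[10] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951), pp. 400–407.

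[11] H. Robbins, D. Siegmund, A convergence theorem for nonnegative almost supermartingales and some applications, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.
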